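# The Price of Adaptation for Linear Functionals in Quantum White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimation of a linear functional of a function $f$ which is the mean of a bosonic field at inverse temperature $\beta\in(0,\infty]$. One particular measurement of the field yields $f$ in Gaussian white noise of level $\varepsilon$, where adaptation to unknown smoothness multiplies the noise variance by a factor of order $\log(1/\varepsilon)$. We optimize over all measurements. For the value of $f$ or of a derivative at a point, on Hölder and Sobolev scales with smoothness and radius in compact sets, the factor becomes $1+(1+\beta)^{-1}\log(1/\varepsilon)$. Thus the minimax rates are attainable adaptively if and only if $\beta$ is at least of order $\log(1/\varepsilon)$. In particular, the logarithmic loss disappears at zero temperature. For $\beta=o(\log(1/\varepsilon))$ we find the exact constant on the Sobolev scale and on the Hölder scale with non-integer smoothness. For an arbitrary linear functional and two nested symmetric convex classes, we show that a new modulus of continuity determines the attainable risks, up to constant factors, at every temperature.

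Mathematics Subject Classifications: 62G05, 62G20, 81P50

Key Words: Adaptive estimation, Exact constants, Modulus of continuity, Optimal recovery, Photon counting, Quantum white noise.

Short title: Adaptation in Quantum White Noise

## 1 Introduction

A function is harder to estimate at a point when its smoothness is unknown. In the Gaussian white noise model
$$dY_\varepsilon(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad t\in\mathbf R^d, \tag{1}$$
an estimator that attains the minimax rate on a smooth class must lose a logarithmic factor on a rougher one [Lepski (1990), Brown and Low (1996)]. Efromovich and Low (1994) and Cai and Low (2005) describe this loss, up to constants, for general linear functionals. Exact constants are due to Lepski and Spokoiny (1997), Tsybakov (1998) and Klemelä and Tsybakov (2001).

The last paper expresses the answer through optimal recovery. Let $T(f)$ be a derivative of order $r\ge0$ at the origin, let $\mathcal F_{s,L}=\{f:\rho_s(f)\le L\}$ be a ball of smoothness $s$, and put
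$$\omega_{s,L}(u)=\sup\{T(f):\ \|f\|_2\le u,\ \rho_s(f)\le L\}.$$
For known $(s,L)$ the minimax error is of order $\omega_{s,L}(\varepsilon)$ [Donoho (1994)]. Suppose now that $s$ is unknown, with upper bound $s^*$, and that the loss is the $p$th power of the error. Under conditions on the optimal recovery kernels, Klemelä and Tsybakov show that the sharp adaptive error is
$$\omega_{s,L}\Big(\varepsilon\sqrt{\lambda(s)\log\varepsilon^{-1}}\Big),\qquad \lambda(s)=2p(2r+d)\Big(\frac1{2s+d}-\frac1{2s^*+d}\Big). \tag{2}$$

How much of this price is due to our ignorance of $s$, and how much to the way the signal was recorded? The question has a precise meaning when $f$ is the amplitude of an optical or microwave field. The noise then consists of thermal and vacuum fluctuations. Model (1), which does not distinguish the two, is the result of one particular measurement, homodyne detection. Other measurements are available, and choosing one is part of choosing an estimator. For a known class this freedom does not improve the rate. We show that it changes the theory of adaptation.

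Let $\beta$ be the inverse temperature of the field and put
$$\gamma=\frac{\tanh(\beta/2)}{\beta/2}\asymp\frac1{1+\beta},\qquad \gamma=0\ \text{ for }\beta=\infty .$$
We prove that, over all measurements, (2) is replaced by
$$\omega_{s,L}\Big(\varepsilon\sqrt{1+\gamma\lambda(s)\log\varepsilon^{-1}}\Big). \tag{3}$$
Up to constants this holds at all temperatures, for $(s,L)$ in a compact subset of the Hölder or Sobolev scale (Theorem 2). For $\beta=o(\log\varepsilon^{-1})$ and $s<s^*$ it is asymptotically exact, provided that integer smoothness is excluded in the Hölder case (Theorem 1). So the classical constant is a high temperature limit, it can be improved at each fixed temperature, and at zero temperature there is no logarithmic loss.

We then drop all smoothness structure. For any linear functional and any two nested symmetric convex classes, Theorem 3 finds the attainable pairs of risks up to constants. The answer involves the distances from a function to the dilates of the smaller class. It reduces to the classical modulus at high temperature, and it shows that adaptation can have a price even at zero temperature. Theorem 4 removes the logarithm in density estimation from copies of a pure state.

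Quantum Gaussian models arise as local limits of repeated quantum experiments [Kahn and Guţă (2009)]. The zero temperature white noise model was studied by Butucea, Guţă and Nussbaum (2018). They found minimax rates for the state and for quadratic functionals, and a parametric rate for testing. Kura and Ueda (2020) give rates for function estimation with known smoothness, and Tsang (2026) treats regular functionals. We know of no earlier results on the price of adaptation in this model.

The advantage of photon counting for detecting a departure from a known signal is well established [Kennedy (1973), Kumagai and Hayashi (2013), Tsang, Nair and Lu (2016)]. The number $\gamma$ is the ratio of the symmetric logarithmic derivative and Kubo–Mori Fisher informations. Hayashi (2002) showed that the latter governs large deviations of estimators that are superefficient at one point of a parametric model. Theorem 1 shows that it also governs the adaptive risk over a whole scale of classes.

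## 2 Assumptions and preliminaries

We first describe the observation. The facts (Q1)–(Q4) below are standard; see Holevo (2011) or Weedbrook et al. (2012).

One mode of the field has a Hilbert space with orthonormal basis $|0\rangle,|1\rangle,\dots$. For $z\in\mathbf C$, let $\Phi^\infty_z$ be the projection on the vector $e^{-|z|^2/2}\sum_n z^n|n\rangle/\sqrt{n!}$. Put $N=(e^\beta-1)^{-1}$ and
$$\Phi_z=\Phi^\beta_z=E\,\Phi^\infty_{z+\sqrt N\zeta},$$
where $\zeta$ is a circular complex Gaussian variable with $E|\zeta|^2=1$.

**(Q1)** $\Phi_0$ is diagonal with entries $(1-e^{-\beta})e^{-\beta n}$. Also $\Phi_z=U_z\Phi_0U_z^*$, where $U_z$ is unitary and does not depend on $\beta$.

**(Q2)** For each real orthogonal matrix $O$ there is a unitary operator that transforms $\bigotimes_k\Phi_{z_k}$ into $\bigotimes_k\Phi_{(Oz)_k}$ for all $z$.

**(Q3)** $\Phi_z$ is a Gaussian state. Its two quadratures are uncorrelated, with means $\mathrm{Re}\,z$, $\mathrm{Im}\,z$ and variance $(2N+1)/4$. A Gaussian state is determined by these first two moments. For each $c>0$ there is a unitary operator (squeezing) that multiplies the quadratures by $c$ and $1/c$.

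**(Q4)** Measuring $\Phi_z$ in the basis $|n\rangle$ (photon counting) gives a Poisson variable with random mean $|z+\sqrt N\zeta|^2$.

Let $0<\varepsilon<1$ and
$$\tau^2=\frac{4\varepsilon^2}{2N+1}=4\varepsilon^2\tanh(\beta/2),\qquad\text{so that}\qquad \tau^2/\beta=2\gamma\varepsilon^2,\quad \tau^2(N+1)\le4\varepsilon^2 .$$
In the *quantum white noise model*, the modes given by real orthonormal functions $e_1,\dots,e_D$ are in the state
$$\bigotimes_{k=1}^D\Phi_{\langle f,e_k\rangle/\tau}. \tag{4}$$
If the class of functions $f$ is not contained in $L_2$, the modes are taken with compact support. By (Q2), the choice of a basis in their span is immaterial.

An *estimator* consists of finitely many modes and an arbitrary measurement of the state (4) with real outcome. Thus each event has probability $\mathrm{Tr}(\sigma G)$, where $\sigma$ is the state and $0\le G\le I$. Our lower bounds use functions from a finite-dimensional subspace of $L_2$. The modes orthogonal to it carry no information and can be traced out, so allowing infinitely many modes would not affect these bounds.

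Measuring the first quadratures and multiplying by $\tau$ (homodyne detection) gives independent $\mathcal N(\langle f,e_k\rangle,\varepsilon^2)$ variables. This is model (1). By (Q2), with auxiliary modes in the state $\Phi_0$, the field can also be *split* into independent parts of intensities $\delta$ and $1-\delta$. These are copies of (4) with $f$ replaced by $\sqrt\delta f$ and $\sqrt{1-\delta}f$.

Next we describe the classes. Let $T(f)=f^{(\alpha)}(0)$ with $|\alpha|=r$, and put $a=r+d/2$. Let $S\subset(r,\infty)$ be compact, with smallest point $s_*$ and largest point $s^*>s_*$. Put $B=S\times[L_*,L^*]$, where $0<L_*\le L^*<\infty$, and write $\nu=(s,L)$.

Let $\mathcal P$ be the space of polynomials of degree at most $\ell=\lfloor s^*\rfloor$. For $j\in\mathbf Z$, let $Q_j$ be the cube of side $3^{-j}$ centered at the origin. The functionals $\rho_s$ take values in $[0,\infty]$ and are finite only on $r$ times continuously differentiable functions.

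**Assumption 1.**

(i) *$\rho_s(cf(b\,\cdot))=|c|\,b^s\rho_s(f)$ for real $c$ and $b>0$.*

(ii) *There is $C_0$ such that $\inf_{\pi\in\mathcal P}\|f-\pi\|_{L_2(Q_0)}\le C_0\rho_s(f)$ for all $s\in S$.*

(iii) *$\inf_{s\in S}\omega_{s,1}(1)>0$.*

The modulus is finite by Lemma 1 below, and rescaling gives
$$\omega_{s,L}(u)=\omega_{s,1}(1)L^{1-\kappa}u^{\kappa},\qquad \kappa=\kappa(s)=\frac{2(s-r)}{2s+d}.$$
The next assumption is used only for the exact constant.

**Assumption 2.**

(i) *Let $s_n\to s$ in $S$, $\rho_{s_n}(f_n)\le1$ and $\pi_n\in\mathcal P$. If $f_n-\pi_n$ converges weakly in every $L_2(Q_j)$ to a function $g\in L_2(\mathbf R^d)$, then $\rho_s(g)\le1$.*

(ii) *The function $s\mapsto\omega_{s,1}(1)$ is lower semicontinuous on $S$.*

Both assumptions are checked for examples in Section 5.

## 3 Results

Fix $p>0$. Define
$$y=\lambda(s)\log\varepsilon^{-1},\qquad \tilde\varepsilon=\varepsilon\sqrt{1+\gamma y},\qquad \psi_\nu=\omega_{s,L}(\tilde\varepsilon),$$
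$$\mathcal R_{\varepsilon,\nu}(T_\varepsilon,\psi)=\sup_{f\in\mathcal F_\nu}\psi^{-p}E_f|T_\varepsilon-T(f)|^p .$$

Our estimator chooses a window by lack-of-fit tests, in the spirit of Lepski (1990) and Spokoiny (1998). The test statistics are photon counts.

Let $p_jf$ be the projection of $f$ on $\mathcal P$ in $L_2(Q_j)$. Put $T_j(f)=T(p_jf)=\langle k_j,f\rangle$, where the kernel $k_j$ is a polynomial on $Q_j$ and vanishes elsewhere. Its norm is a constant multiple of $3^{ja}$.

Fix an integer $M\ge2$ and put $\delta=1/M$. Let $\mathcal V_j$ be the space of functions that vanish outside $Q_j$, belong to $\mathcal P$ on each of its $3^{Md}$ subcubes of side $3^{-j-M}$, and are orthogonal to $\mathcal P$. Let $\Pi_j$ be the orthogonal projection on $\mathcal V_j$.

For a triadic cube $Q$, let $\mathcal W_Q$ consist of the functions that are supported in $Q$, belong to $\mathcal P$ on its $3^d$ children and are orthogonal to $\mathcal P$. These spaces are mutually orthogonal [cf. Alpert (1993)], and each $\mathcal V_j$ is a direct sum of some of them. Hence the numbers of photons in all the spaces $\mathcal V_j$ can be measured together.

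Let $j_0$ and $J$ be the smallest integers with $3^{-j_0}\le\varepsilon^{2/(2s^*+d)}$ and $3^{-Ja}\le\varepsilon$. Split the field in two parts.

* On the part of intensity $\delta$, use homodyne detection to obtain $\hat T_j\sim\mathcal N(T_j(f),M\varepsilon^2\|k_j\|_2^2)$ for $j_0\le j<J+M$.
* On the other part, count the number $Z_j$ of photons in $\mathcal V_j$ for $j_0\le j<J$.

With $1/\infty=0$, define
$$x_j=pa(j-j_0+1)\log3,\qquad t_j=2p+\frac{x_j}{(1-\delta)^3\beta},$$
$$\hat\jmath=\min\{j\in[j_0,J]:\ Z_k\le t_k\ \text{ for all } j\le k<J\},\qquad T^*_\varepsilon=\frac1M\sum_{k=\hat\jmath}^{\hat\jmath+M-1}\hat T_k .$$
This estimator depends on $p$, $s^*$, $\varepsilon$ and $\beta$. It does not depend on the functionals $\rho_s$, nor on $s_*$, $L_*$, $L^*$.

**Theorem 1** *Let Assumptions 1 and 2 hold, let $s_*\le q<s^*$, and put $B_q=\{\nu\in B: s\le q\}$. Suppose that $\beta=\beta_\varepsilon$ satisfies $\Lambda_\varepsilon=(1+\beta)^{-1}\log\varepsilon^{-1}\to\infty$. Choose $M\to\infty$ with $M=o(\log\log\Lambda_\varepsilon)$. Then*
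$$\limsup_{\varepsilon\to0}\ \sup_{\nu\in B_q}\mathcal R_{\varepsilon,\nu}(T^*_\varepsilon,\psi_\nu)\le1, \tag{5}$$
*and $T_\varepsilon=T^*_\varepsilon$ satisfies*
$$E_0|T_\varepsilon|^p\le\varepsilon^{\,p\kappa(s^*)-o(1)}. \tag{6}$$
*Conversely, all estimators that satisfy (6) obey*
$$\liminf_{\varepsilon\to0}\ \inf_{\nu\in B_q}\mathcal R_{\varepsilon,\nu}(T_\varepsilon,\psi_\nu)\ge1. \tag{7}$$

Condition (6) holds for any estimator that attains the minimax rate on the smoothest class up to a power of the logarithm. The bound (7) applies to each class separately. In this regime $\psi_\nu$ is asymptotically the quantity (2) multiplied by $\gamma^{(s-r)/(2s+d)}<1$.

The next theorem covers all temperatures and includes the endpoint $s=s^*$.

**Theorem 2** *Let Assumption 1 hold. There are positive $c,C,\varepsilon_0$ such that the following holds for all $\varepsilon<\varepsilon_0$, $\beta\in(0,\infty]$ and $\nu\in B$.*

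(i) *With $M=2$ we have $\mathcal R_{\varepsilon,\nu}(T^*_\varepsilon,\psi_\nu)\le C$.*

(ii) *$c\le\inf_{T_\varepsilon}\mathcal R_{\varepsilon,\nu}(T_\varepsilon,\omega_{s,L}(\varepsilon))\le C$.*

(iii) *If $E_0|T_\varepsilon|^p\le K\varepsilon^{p\kappa(s^*)}$, then $\mathcal R_{\varepsilon,\nu}(T_\varepsilon,\psi_\nu)\ge c(K)$, where $c(K)>0$ does not depend on $\varepsilon,\beta,\nu$.*

*Consequently, one estimator can attain the minimax rates on all the classes $\mathcal F_\nu$, $\nu\in B$, if and only if $\liminf_{\varepsilon\to0}\beta_\varepsilon/\log\varepsilon^{-1}>0$.*

**Remark 1.** In Theorem 1 we have $\tilde\varepsilon^2\sim\tau^2y/(2\beta)$. In units of $\tau^2$, the price of adaptation is therefore proportional to the temperature. The reason is that vacuum fluctuations produce no counts, and so cause no false alarms. At zero temperature the thresholds $t_j=2p$ do not grow at all.

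**Remark 2.** We do not find the exact constant when $\beta$ is of order $\log\varepsilon^{-1}$ or larger. The adaptive error is then of the order of the non-adaptive one, and "no loss" means a loss by a bounded factor.

We now turn to general classes. Let $\mathcal F_0\subset\mathcal F_1\subset L_2$ be nonempty, convex and symmetric, and let $T$ be any linear functional on the span of $\mathcal F_1$. Assume that the moduli
$$\omega_i=\sup\{T(f): f\in\mathcal F_i,\ \|f\|_2\le\varepsilon\},\qquad i=0,1,$$
are finite. For $x\ge1$ put $m=\lfloor\min(\beta,x)\rfloor$ and
$$\Omega(x)=\sup\Big\{T(g):\ g\in\mathcal F_1,\ \ \|g\|_2^2+\sum_{k=1}^m\mathrm{dist}^2(g,e^k\mathcal F_0)\le\varepsilon^2x\Big\}, \tag{8}$$
where distances are taken in $L_2$.

**Theorem 3** *Let $\beta\in(0,\infty]$, $0<\psi_0\le\psi_1$ and $x=1+\log(\psi_1/\psi_0)$. Then*
$$\inf_{T_\varepsilon}\max_{i=0,1}\ \sup_{f\in\mathcal F_i}\psi_i^{-p}E_f|T_\varepsilon-T(f)|^p\ \asymp\ \max\Big\{\frac{\omega_0}{\psi_0},\frac{\Omega(x)}{\psi_1}\Big\}^p,$$
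*where the implied constants depend only on $p$.*

For $\beta<1$ the sum in (8) is empty, and we obtain the classical criterion: the modulus at the noise level $\varepsilon\sqrt x$ [cf. Cai and Low (2005)]. As the temperature decreases, more and more dilates of $\mathcal F_0$ enter the constraint.

## 4 Other statistical models

*Density estimation.* Suppose that we have $n\ge2$ independent particles with wave function $\phi\in L_2(\mathbf R^d;\mathbf C)$, $\|\phi\|_2=1$. Their positions form a sample from the density $f=|\phi|^2$. Adaptive estimation of a density at a point from a sample involves a logarithmic loss [Brown and Low (1996), Butucea (2001)]. The loss is avoided if half of the particles are measured differently.

Let $\mathcal C_j$ be the orthogonal complement of the complexified $\mathcal P$ in $L_2(Q_j)$. These spaces decrease with $j$, so one measurement on a particle decides in which of them it is found. Let $J$ be the largest integer with $3^{Jd}\le n$, and let $Z_j$ be the number of the first $\lfloor n/2\rfloor$ particles found in $\mathcal C_j$.

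Let $\hat\jmath$ be the smallest $j\in\{0,\dots,J-1\}$ with $Z_j<\lceil p\rceil$, and put $\hat\jmath=J$ if there is none. Measure the positions of the other particles. Define $\hat f_n$ as the average of $\bar k_{\hat\jmath}$ over these positions, where $\bar k_j$ is the kernel $k_j$ for $r=0$ and polynomials of degree $2\ell$.

**Theorem 4** *Let $0<s_*<s^*$ and $L^*>0$. There is $C$ such that*
$$E|\hat f_n-f(0)|^p\le Cn^{-ps/(2s+d)}$$
*whenever $s\in[s_*,s^*]$ and the real and imaginary parts of $\phi$ have Hölder semi-norm of order $s$ at most $L^*$.*

## 5 Examples

*1. Hölder classes.* With $k=\lceil s\rceil-1$ and any fixed norm on the array $D^kf$ of derivatives, put
$$\rho_s(f)=\sup_{t\ne t'}\frac{\|D^kf(t)-D^kf(t')\|}{|t-t'|^{s-k}} .$$

*2. Sobolev classes.* With the unitary Fourier transform, put $\rho_s^2(f)=\int|\xi|^{2s+d}|\hat f(\xi)|^2d\xi$ for $f\in L_2$, and $\rho_s(f)=\infty$ otherwise.

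**Proposition 1** *Let $S\subset(r,\infty)$ be compact. Assumption 1 holds for both scales. Assumption 2 holds for the Sobolev scale, and for the Hölder scale if $S$ contains no integer.*

The constant $\omega_{s,1}(1)$ is computed by Klemelä and Tsybakov (2001) for Sobolev classes and for Hölder classes with $s\le1$. For example, in the Hölder case with $d=1$, $r=0$ and $s^*<1$, Theorem 1 gives
$$\psi_\nu\sim L^{1/(2s+1)}\Big[\frac{(2s+1)(s+1)}{4s^2}\cdot\frac{\tanh(\beta/2)}{\beta/2}\,\lambda(s)\,\varepsilon^2\log\varepsilon^{-1}\Big]^{s/(2s+1)} .$$

*3. A price at zero temperature.* Let $\beta=\infty$, let $e_1,e_2$ be orthonormal, and let $0<\eta\le x^{-1/2}$. Put
$$\mathcal F_0=[-\varepsilon,\varepsilon]\,e_1,\qquad \mathcal F_1=\mathcal F_0+\mathbf R\,(e_1+\eta e_2),\qquad T(f)=\langle f,e_2\rangle/\eta .$$
Then $\omega_0=0$ and $\omega_1\le2\varepsilon$. If $T(g)=w$ and $10\varepsilon\le w\le\varepsilon(1+\sqrt x)$, the left side of the constraint in (8) is of order $w^2\log(w/\varepsilon)$. Hence $\Omega(x)\asymp\varepsilon\sqrt{x/\log(1+x)}$, which is much larger than $\omega_1$ for large $x$.

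## 6 Lemmas

Constants $c,C$ may change from line to line. They never depend on $\varepsilon$, $\beta$, $M$, $\nu$ or $f$. Put $v_j(f)=\|f-p_jf\|_{L_2(Q_j)}$.

**Lemma 1** *Let Assumption 1(i), (ii) hold and let $\rho_s(f)\le L$. Then, for all $j$,*
$$\|\Pi_jf\|_2\le v_j(f)\le CL3^{-j(s+d/2)},\qquad |T_{j+1}(f)-T_j(f)|\le C3^{ja}\|\Pi_jf\|_2,$$
$$|T_j(f)-T(f)|\le CL3^{-j(s-r)} .$$

*Proof.* The first bound is Assumption 1(ii) after rescaling. The kernels $k_j$ and $k_{j+1}$ both reproduce $T$ on $\mathcal P$, so $k_{j+1}-k_j\in\mathcal V_j$. This gives the second bound. By Taylor's formula $T_j(f)\to T(f)$ as $j\to\infty$, and the third bound follows by summation. □

The next lemma brings in optimal recovery without using its kernels.

**Lemma 2** *Let Assumptions 1 and 2 hold and let $\eta>0$. For all large enough integers $A$ and all $M\ge2A$ the following is true. If $s\in S$, $\rho_s(f)\le L$, $3^{-i}\le(u/L)^{2/(2s+d)}<3^{1-i}$ and $\|\Pi_{i-A}f\|_2\le u$, then*
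$$|T(f)-T_{i-A}(f)|\le(1+\eta)\,\omega_{s,L}(u).$$

*Proof.* By rescaling we may take $i=0$, $L=1$ and $1\le u\le3^{s^*+d/2}$. Suppose that the claim fails for a sequence $(A_n,M_n,s_n,u_n,f_n)$ with $A_n\to\infty$. Put $\pi_n=p_{-A_n}f_n$ and $g_n=\Pi_{-A_n}f_n$. Along a subsequence, $s_n\to s$, $u_n\to u$ and $g_n\to g$ weakly in $L_2$, with $\|g\|_2\le u$.

Let $P_n$ be the projection on piecewise polynomials with mesh $3^{A_n-M_n}$. This mesh tends to zero. On a fixed cube $Q_j$, for large $n$,
$$f_n-\pi_n-g_n=(I-P_n)(f_n-p_jf_n).$$
The functions $f_n-p_jf_n$ are bounded in $L_2(Q_j)$, and $I-P_n$ is self-adjoint and tends to zero strongly. Hence $f_n-\pi_n\to g$ weakly in $L_2(Q_j)$. Assumption 2(i) gives $\rho_s(g)\le1$.

For fixed $k\geq 0$, Lemma 1 yields
$$T(f_n)-T(\pi_n)=T_k(f_n-\pi_n)+O(3^{-k(s_*-r)}),$$
and $T_k(f_n-\pi_n)\to T_k(g)=T(g)+O(3^{-k(s_*-r)})$. Therefore
$$|T(f_n)-T_{-A_n}(f_n)|\to|T(g)|\le\omega_{s,1}(u).$$
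By Assumption 2(ii), $\liminf_n\omega_{s_n,1}(u_n)\ge\omega_{s,1}(u)>0$. This is a contradiction. □

By (Q4), the count $n$ in the state $\Phi_z$ satisfies
$$Ew^{n}=\frac1{1-N(w-1)}\exp\Big\{\frac{|z|^2(w-1)}{1-N(w-1)}\Big\},\qquad 0<w<e^\beta . \tag{9}$$
Its mean is $|z|^2+N$ and its variance is $|z|^2(2N+1)+N(N+1)$.

**Lemma 3** *Let $n_1,\dots,n_D$ be the counts in the state $\bigotimes_l\Phi_{z_l}$, and let $t>0$.*

(i) *If $0\le w_l\le\bar w$, $X=\sum w_ln_l$ and $\mu=\sum w_l|z_l|^2$, then*
$$P(X\le t)\le\exp\Big\{-\frac{(\sqrt\mu-\sqrt t)_+^2}{(N+1)\bar w}\Big\}.$$

(ii) *If $Z=\sum n_l$, $\mu=\sum|z_l|^2$, $0<\delta\le1/2$ and $t\ge2p$, then*
$$P(Z>t)\le\delta^{-D}\Big\{e^{-(1-\delta)^2\beta t}+\Big(\frac{\mu}{\delta^2t}\Big)^p\Big\}.$$

*Proof.* (i) Let $\mu>t$ and $\theta>0$. Put $b_l=e^{\theta w_l}-1\ge\theta w_l$. By (9),
$$Ee^{-\theta X}\le\exp\Big\{-\sum_l\frac{|z_l|^2b_l}{1+(N+1)b_l}\Big\}\le\exp\Big\{-\frac{\theta\mu}{1+(N+1)\bar w\theta}\Big\}.$$
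Apply Markov's inequality with $1+(N+1)\bar w\theta=\sqrt{\mu/t}$.

(ii) We may assume that $\mu<\delta^2t$. Put $\theta=\min\{(1-\delta)\beta,\log(\delta^2t/\mu)\}$. If $\theta=\infty$, then $Z=0$. Otherwise, convexity gives $N(e^\theta-1)\le1-\delta$. By (9),
$$Ee^{\theta Z}\le\delta^{-D}\exp(\mu\theta e^\theta/\delta)\le\delta^{-D}e^{\delta\theta t}.$$
Thus $P(Z>t)\le\delta^{-D}e^{-(1-\delta)\theta t}$, and it remains to use $(1-\delta)t\ge p$. □

Part (i) of the last lemma is a one-shot form of the converse to the quantum Stein lemma [cf. Ogawa and Nagaoka (2000)].

**Lemma 4**

(i) *Let $\sigma_0=\bigotimes_l\Phi_0^{\beta_l}$ and $\sigma_1=\bigotimes_l\Phi_{z_l}^{\beta_l}$ with finite $\beta_l$. Let $X=\sum\beta_ln_l$. For $0\le G\le I$ and $t>0$,*
$$\sqrt{\mathrm{Tr}(\sigma_1G)}\le e^{t/2}\sqrt{\mathrm{Tr}(\sigma_0G)}+\sqrt{P_{\sigma_1}(X>t)} .$$

(ii) *Let $\mathcal F$ be a class with $c\mathcal F\subset\mathcal F$ for $0\le c\le1$, and let $\omega=\sup\{T(f):f\in\mathcal F,\|f\|_2\le\varepsilon\}<\infty$. Every estimator satisfies $\sup_{f\in\mathcal F}E_f|T_\varepsilon-T(f)|^p\ge(\omega/6)^p/4$.*

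*Proof.* (i) By (Q1), $\sigma_0=be^{-X}$, where $b$ is the operator norm of both $\sigma_0$ and $\sigma_1$. Let $\Pi$ be the projection on $\{X\le t\}$. Then $\Pi\sigma_1\Pi\le b\Pi\le e^t\sigma_0$. Apply the triangle inequality for the Hilbert–Schmidt norm to
$$G^{1/2}\sigma_1^{1/2}=G^{1/2}\Pi\sigma_1^{1/2}+G^{1/2}(I-\Pi)\sigma_1^{1/2}.$$

(ii) The trace distance between $\Phi^\infty_{z'}$ and $\Phi^\infty_{z'+z}$ is $(1-e^{-|z|^2})^{1/2}\le|z|$. The total variation distance between the laws of $\sqrt N\zeta$ and $z+\sqrt N\zeta$ is at most $|z|/\sqrt{\pi N}$. Hence the trace distance between $\Phi_0$ and $\Phi_z$ is at most $|z|\min\{1,(\pi N)^{-1/2}\}$. For $z=\|g\|_2/\tau$ this is at most $\|g\|_2/\varepsilon$.

Choose $g\in\mathcal F$ with $\|g\|_2\le\varepsilon/2$ and $T(g)\ge\omega/3$. The laws of $T_\varepsilon$ under $0$ and $g$ are then within $1/2$ in total variation. Under one of them the error is at least $\omega/6$ with probability at least $1/4$. □

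## 7 Proofs of the results

**Proof of the upper bounds in Theorems 1 and 2.** Let $f\in\mathcal F_\nu$. Let $i$ be the smallest integer $i\ge j_0$ with $3^{-i}\le(\tilde\varepsilon/L)^{2/(2s+d)}$. The real solution $i'$ of the corresponding equality satisfies
$$pa(i'-j_0)\log3=y/2+O(1+\log(1+y)),$$
and the right side is bounded below. Hence $i=i'+O(1)$, and
$$2x_i=y+O(1+\log(1+y)),\qquad x_i\asymp1+y,\qquad \psi_\nu\asymp\tilde\varepsilon\,3^{ia}\asymp L3^{-i(s-r)} . \tag{10}$$
Since $s_*>r$, we have $i\le J$ for small $\varepsilon$. Since $1\le\tanh(\beta/2)+\gamma\le2$,
$$\tau^2t_i=8p\,\varepsilon^2\tanh(\beta/2)+2(1-\delta)^{-3}\gamma\varepsilon^2x_i\asymp\tilde\varepsilon^2 . \tag{11}$$
In the setting of Theorem 1 we have $\gamma y\ge c\Lambda_\varepsilon\to\infty$ on $B_q$ and $\delta\to0$. Therefore $\tau^2t_i/\tilde\varepsilon^2\to1$ uniformly on $B_q$.

Write $T^*_\varepsilon-T(f)=b+\xi$, where $b=M^{-1}\sum_{k=\hat\jmath}^{\hat\jmath+M-1}(T_k(f)-T(f))$.

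*The stochastic term.* The count $Z_j$ involves $D\le C3^{Md}$ modes, with
$$\mu_j=(1-\delta)\|\Pi_jf\|_2^2/\tau^2 .$$
For $j\ge i$, Lemma 1 and (11) give $\mu_j\le Ct_j3^{-(j-i)(2s+d)}$. Also $(1-\delta)^2\beta t_j\ge(1+\delta)x_j$. By Lemma 3(ii), for $i\le j<J$,
$$P_f(\hat\jmath=j+1)\le P_f(Z_j>t_j)\le\delta^{-D}\big\{3^{-(1+\delta)pa(j-i)}+C\delta^{-2p}3^{-p(2s+d)(j-i)}\big\}.$$
Summing over $j$ gives $E_f3^{pa(\hat\jmath-i)}\le C\delta^{-D-2p-1}$.

The two parts of the field are independent. Given $\hat\jmath$, the variable $\xi$ is therefore centered normal with standard deviation at most $C\varepsilon\sqrt M\,3^{(\hat\jmath+M)a}$. With (10) we obtain
$$E_f|\xi|^p\le\exp(C4^{Md})\,(1+\gamma y)^{-p/2}\psi_\nu^p . \tag{12}$$

*The bias term.* Let $U$ be the maximum of $1$ and of the numbers $\|\Pi_jf\|_2/\tilde\varepsilon$, $\hat\jmath\le j<i$. For $v\ge1$, let $j$ be the largest index in $[j_0,i)$ with $\|\Pi_jf\|_2>v\tilde\varepsilon$. If there is no such index, then $U\le v$. Otherwise $U>v$ implies $Z_j\le t_j\le t_i$. By Lemma 3(i),
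$$P_f(U>v)\le\exp\Big\{-\frac{(\sqrt{1-\delta}\,v\tilde\varepsilon-\tau\sqrt{t_i})_+^2}{4\varepsilon^2}\Big\}. \tag{13}$$
By (11), $E_fU^p\le C$. In the setting of Theorem 1, $E_fU^p\to1$ uniformly over $\nu\in B_q$ and $f\in\mathcal F_\nu$.

Lemma 1 and (10) give
$$|T_k(f)-T(f)|\le C\psi_\nu3^{-(k-i)(s_*-r)},\qquad k\ge i, \tag{14}$$
$$|T_k(f)-T_{k'}(f)|\le CU\psi_\nu3^{-(i-k')a},\qquad \hat\jmath\le k\le k'\le i. \tag{15}$$
Hence $|T_k(f)-T(f)|\le CU\psi_\nu$ for all $k\ge\hat\jmath$, and $E_f|b|^p\le C\psi_\nu^p$. Together with (12) for $M=2$, this proves Theorem 2(i).

In the setting of Theorem 1, $\exp(C4^{Md})=\Lambda_\varepsilon^{o(1)}$. Taking $s=s^*$ and $f=0$ gives (6). On $B_q$, (12) gives $E_f|\xi|^p=o(\psi_\nu^p)$.

Fix $\eta>0$ and a large $A$. If $\hat\jmath\le k\le i-A$, apply Lemma 2 to $f/U$ with $u=\tilde\varepsilon$, and use (15). We get
$$|T_k(f)-T(f)|\le(1+\eta+C3^{-Aa})U\psi_\nu .$$
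For $k\ge i+A$, the right side of (14) is at most $\psi_\nu$. Fewer than $2A$ indices remain, so
$$|b|\le(1+\eta+C3^{-Aa}+CA/M)\,U\psi_\nu .$$
Let $\varepsilon\to0$, then $A\to\infty$, then $\eta\to0$. This gives (5), by Minkowski's inequality if $p\ge1$ and by subadditivity if $p<1$. □

**Proof of the lower bounds in Theorems 1 and 2.** Consider any sequence of $(\varepsilon,\beta,\nu,T_\varepsilon)$ such that
$$\gamma y\to\infty,\qquad E_0|T_\varepsilon|^p\le\varepsilon^{p\kappa(s^*)}e^{o(y)} . \tag{16}$$
We show that $\liminf\mathcal R_{\varepsilon,\nu}(T_\varepsilon,\psi_\nu)\ge1$. This implies (7).

Fix $0<\eta<1/3$. Choose $g\in\mathcal F_\nu$ with $\|g\|_2\le(1-\eta)\tilde\varepsilon$ and $T(g)\ge(1-2\eta)\psi_\nu$. Let $\mathcal A=\{|T_\varepsilon|\ge\eta\psi_\nu\}$. We have $\psi_\nu\ge c\varepsilon^{\kappa(s)}$ and $p(\kappa(s^*)-\kappa(s))\log\varepsilon^{-1}=y/2$. Markov's inequality gives $P_0(\mathcal A)\le e^{-y/2+o(y)}$.

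Only the mode $g/\|g\|_2$ is informative. Its state is $\Phi_0$ or $\Phi_z$, where
$$\beta z^2=\frac{\|g\|_2^2}{2\gamma\varepsilon^2}\le(1-\eta)^2(1+o(1))\,\frac y2 .$$
Under $g$, the variable $X=\beta n$ has mean at most $\beta z^2+1$. Since $\beta(2N+1)=2/\gamma$ and $\beta^2N(N+1)\le1$, its variance is at most $2\beta z^2/\gamma+1=o(y^2)$. Thus $P_g(X>t)\to0$ for $t=(1-\eta)y/2$.

Lemma 4(i) now gives $P_g(\mathcal A)\to0$. The normalized risk at $g$ is therefore at least $(1-3\eta)^p(1-o(1))$. Letting $\eta\to0$ proves the claim.

The lower bound in Theorem 2(ii) is Lemma 4(ii). The upper bound follows from Lemma 1, by using homodyne detection and the kernel $k_j$ with $3^{-j}\asymp(\varepsilon/L)^{2/(2s+d)}$.

If Theorem 2(iii) failed, the normalized risk would tend to zero along some sequence. Along a subsequence, either $\gamma y$ is bounded, which contradicts (ii), or (16) holds, which contradicts the claim just proved. The last assertion of Theorem 2 follows because $\psi_\nu/\omega_{s,L}(\varepsilon)=(1+\gamma y)^{\kappa/2}$. □

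**Proof of Theorem 3.** Here constants depend only on $p$. Multiplying $\psi_0$ and $\psi_1$ by the same number does not change $x$. It therefore suffices to prove two statements.

(a) If $\omega_0\le\psi_0$ and $\Omega(x)\le\psi_1$, then some estimator has risk at most $C\psi_i^p$ on $\mathcal F_i$, $i=0,1$.

(b) If some estimator has risk at most $\psi_i^p$ on $\mathcal F_i$, $i=0,1$, then $\omega_0\le C\psi_0$ and $\Omega(x)\le C\psi_1$.

Put $R=\varepsilon\sqrt x$. We will use the following facts:

* $\psi_0\sqrt x\le\psi_1$;
* $\omega_1/\sqrt2\le\Omega(x)\le\sqrt x\,\omega_1$, because $\mathrm{dist}(g,e^k\mathcal F_0)\le\|g\|_2$ and $m\le x$;
* if $m\ge1$, then $\varepsilon\le\tau\le2\varepsilon$ and $N\le(e^m-1)^{-1}\le1$.

*Proof of (a).* Let $\varrho_i$ be the gauge of $\mathcal F_i$. On the span of $\mathcal F_i$ we have $|T(f)|\le\omega_i(\varrho_i(f)+\|f\|_2/\varepsilon)$. By the Hahn–Banach theorem there are kernels $K_i\in L_2$ with
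$$\varepsilon\|K_i\|_2\le\omega_i,\qquad |T(f)-\langle K_i,f\rangle|\le\omega_i\ \text{ on }\mathcal F_i .$$
Define semi-norms on $L_2$ by $q_0(g)=\|g\|_2$,
$$q_k(g)=\inf_h\{\|g-h\|_2+Re^{-k/2}\varrho_0(h)\},\quad1\le k\le m,\qquad q^2=\sum_{k=0}^mq_k^2 .$$
If $q(g)<R$, then $\mathrm{dist}(g,e^k\mathcal F_0)\le q_k(g)$ for $1\le k\le m$, so $g$ satisfies the constraint in (8). By homogeneity, $|T|\le\psi_1(\varrho_1+q/R)$ on the span of $\mathcal F_1$.

Apply the Hahn–Banach theorem to this sum, and then to the diagonal of $L_2^{m+1}$. We obtain
$$T(f)=T'(f)+\frac{\psi_1}R\sum_{k=0}^mc_k\langle w_k,f\rangle,\qquad |T'|\le\psi_1\varrho_1,\quad\sum c_k^2\le1,\quad|\langle w_k,\cdot\rangle|\le q_k .$$
In particular $\|w_k\|_2\le1$, and $|\langle w_k,f\rangle|\le Re^{-k/2}$ for $k\ge1$ and $f\in\mathcal F_0$.

Put $u=\psi_1c_0w_0/R-K_0$ and $V(f)^2=\sum_{k=1}^m\langle w_k,f\rangle^2$. For $f\in\mathcal F_1$,
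$$|T(f)-\langle K_0,f\rangle-\langle u,f\rangle|\le\psi_1(1+V(f)/R). \tag{17}$$
On $\mathcal F_0$ we have $V\le R$, and so $|\langle u,f\rangle|\le3\psi_1$. Moreover $\varepsilon\|u\|_2\le2\psi_1/\sqrt x$.

Let $H=\frac16\sum_{k=1}^me^{k/2}w_k\otimes w_k$. Denote its nonzero eigenvalues by $h_l$ and the corresponding eigenfunctions by $\phi_l$. Then $h_l\le e^{m/2}/2$, so that $Nh_l\le1/2$ and $\log(1+h_l)\le x$.

Let $\Pi^{(k)}$ be the spectral projection of $H$ on $[0,e^{k/2}]$. Since $w_k\otimes w_k\le6e^{-k/2}H$,
$$\langle w_k,f\rangle^2\le12e^{-k/2}\langle f,H\Pi^{(k)}f\rangle+2\|f-\Pi^{(k)}f\|_2^2 .$$
Summing over $k$ gives
$$V(f)^2\le12\sum_l\langle f,\phi_l\rangle^2\sum_{k\ge1}\min(1,h_le^{-k/2})\le C\sum_l\langle f,\phi_l\rangle^2\log(1+h_l). \tag{18}$$

Split the field into three equal parts. Homodyne detection on the first gives unbiased estimates $\hat T_i$ of $\langle K_i,f\rangle$. Homodyne detection on the second gives an unbiased estimate $\hat u$ of $\langle u,f\rangle$, with variance at most $12\psi_1^2/x$. On the third, count the photons $n_l$ in the modes $\phi_l$ and put $X=\sum_ln_l\log(1+h_l)$. If $H=0$, then $X=V=0$. Let
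$$\mathcal G=\{|\hat u|\le(3+\sqrt{24p})\psi_1,\ \ X\le(p+2)x\}.$$
Define $T_\varepsilon=\hat T_0$ on $\mathcal G$ and $T_\varepsilon=\hat T_1$ otherwise. The event $\mathcal G$ is independent of $(\hat T_0,\hat T_1)$.

For $f\in\mathcal F_0$ we have $\langle f,Hf\rangle\le R^2$. By (9),
$$E_fe^X\le2^m\exp\{2\langle f,Hf\rangle/(3\tau^2)\}\le e^{2x}.$$
Together with the Gaussian tail of $\hat u$, this gives $P_f(\mathcal G^c)\le3e^{-px}$. The risk is at most $C\psi_0^p+C\psi_1^pe^{-px}\le C\psi_0^p$.

For $f\in\mathcal F_1$, (17) bounds the risk by
$$C\psi_1^p+C\big\{|\langle u,f\rangle|^p+\psi_1^p(V(f)/R)^p\big\}P_f(\mathcal G).$$
The Gaussian tail of $\hat u$ gives $|\langle u,f\rangle|^pP_f(\mathcal G)\le C\psi_1^p$. By (18) and Lemma 3(i) with $\bar w=x$,
$$P_f(\mathcal G)\le\exp\{-\tfrac12(cV(f)/R-\sqrt{p+2})_+^2\}.$$
Thus $(V(f)/R)^pP_f(\mathcal G)\le C$, and (a) is proved.

*Proof of (b).* Lemma 4(ii) gives $\omega_i\le C\psi_i$. Since $\Omega(x)\le\sqrt x\,\omega_1$, we may assume that $x$ exceeds a large constant.

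The idea is to put a Gaussian prior on $\mathcal F_0$, which acts as additional thermal noise. Gaussian mixtures of coherent states were used for lower bounds by Butucea, Guţă and Nussbaum (2018).

Let $g\ne0$ satisfy the constraints in (8). Choose $f_k\in\mathcal F_0$ such that the numbers $d_k=\|g-e^kf_k\|_2$ satisfy $\|g\|_2^2+\sum_kd_k^2\le2R^2$. Then $\|f_k\|_2\le2e^{-k}R$. With independent standard normal $\xi_k$, put
$$h=\sum_{k=1}^mb_k\xi_kf_k,\qquad b_k=\frac{2^{-k}}{4\sqrt x}.$$
Let $0<\theta\le1/2$ be a constant to be chosen. Outside an event of probability at most $2me^{-2x}\le e^{-x}$, all $|\xi_k|\le2\sqrt x$. In that case
$$h\in\tfrac12\mathcal F_0,\qquad h+\theta g\in\mathcal F_1,\qquad\|h\|_2\le R,\qquad|T(h)|\le\sqrt x\,\omega_0\le C_1\psi_1 .$$

Only the modes in the span of $g,f_1,\dots,f_m$ are informative. There are at most $m+1$ of them. In these modes replace $\beta$ by $\beta'=\min(\beta,x)$, keeping $\tau$ fixed, and write $N'=(e^{\beta'}-1)^{-1}$. By (Q1), this changes any probability by at most $(x+1)e^{-x}$. Let $\sigma_0$ and $\sigma_1$ be the resulting states for $f=h$ and $f=h+\theta g$, averaged over $h$.

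Suppose that $\theta T(g)>(2C_1+1+4^{1/p})\psi_1$. Let $G$ be the operator of the event $\{|T_\varepsilon|>(C_1+1)\psi_1\}$, and put $c_p=\min(1,p)/2$. For large $x$, Markov's inequality gives
$$\mathrm{Tr}(\sigma_0G)\le e^{p(1-x)}+(x+2)e^{-x}\le e^{-c_px},\qquad \mathrm{Tr}(\sigma_1G)\ge\tfrac34-(x+2)e^{-x}\ge\tfrac12 . \tag{19}$$
We show that this is impossible.

Diagonalize $\Sigma=\tau^{-2}\sum_kb_k^2f_k\otimes f_k$ on the above span, with eigenvalues $\lambda_l$ and eigenfunctions $\phi_l$. In this basis $\sigma_0$ and $\sigma_1$ are products of Gaussian states. In mode $l$ the quadrature variances are $(2N'+1)/4+\lambda_l$ and $(2N'+1)/4$.

By (Q3), squeezing each mode to equalize these variances transforms the two states into $\bigotimes_l\Phi_0^{\beta_l}$ and $\bigotimes_l\Phi_{z_l}^{\beta_l}$. Here $|z_l|\le\theta|\langle g,\phi_l\rangle|/\tau$, $\beta_l=\log(1+1/N_l)$ and
$$N_l(N_l+1)=N'(N'+1)+(2N'+1)\lambda_l .$$
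It follows that $N'\le N_l\le N'+\lambda_l$ and $N_l\ge\min(\lambda_l,1)/2$.

We claim that $X=\sum\beta_ln_l$ satisfies
$$E_{\sigma_1}X=\sum_l\beta_lz_l^2+\sum_l\beta_lN_l\le C\theta^2x+C\sqrt x . \tag{20}$$
If $m=0$, there is one mode and $\beta<1$. Then (20) follows from $\beta/\tau^2=1/(2\gamma\varepsilon^2)\le C/\varepsilon^2$ and $\beta N\le1$.

Let $m\ge1$. We have $\sum N_l\le(m+1)N'+\mathrm{Tr}\,\Sigma\le C$ and $\beta_lN_l\le\sqrt{N_l}$. By the Cauchy–Schwarz inequality, the second sum in (20) is at most $C\sqrt x$.

For the first sum, the bounds $\beta_l\le m+1$ and $\beta_l\le\log(3/\min(\lambda_l,1))$ give
$$\beta_l\le C\big(1+\#\{1\le k\le m:\ \lambda_l\le e^{-4k}\}\big).$$
Let $\Pi^{(k)}$ now be the spectral projection of $\Sigma$ on $[0,e^{-4k}]$. Since $b_k^2f_k\otimes f_k\le\tau^2\Sigma$, we have $\|\Pi^{(k)}f_k\|_2\le\tau e^{-2k}/b_k$. Hence
$$\|\Pi^{(k)}g\|_2\le d_k+4\tau\sqrt x\,(2/e)^k .$$
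Therefore
$$\sum_l\beta_lz_l^2\le C\theta^2\tau^{-2}\Big(\|g\|_2^2+\sum_{k=1}^m\|\Pi^{(k)}g\|_2^2\Big)\le C\theta^2x,$$
which proves (20).

Take $t=c_px/2$. For small $\theta$ and large $x$, (20) gives $P_{\sigma_1}(X>t)\le1/16$. Lemma 4(i) and (19) then yield $2^{-1/2}\le e^{-c_px/4}+1/4$, which is false for large $x$. Hence $T(g)\le C\psi_1$, and (b) is proved. □

**Proof of Theorem 4.** Apply Lemma 1 with $r=0$ to the real and imaginary parts of $\phi$. Applied to translates of $\phi$, it gives $\|\phi\|_\infty\le C$. The numbers $v_j=v_j(\phi)$ are nonincreasing and satisfy $v_j\le C3^{-j(s+d/2)}$. The count $Z_j$ is binomial with parameters $\lfloor n/2\rfloor$ and $v_j^2$. Let $i$ be the largest integer with $3^{i(2s+d)}\le n$, so that $0\le i\le J$.

On $Q_j$ we have $|f-|p_j\phi|^2|\le C|\phi-p_j\phi|$, and $\bar k_j$ reproduces the polynomial $|p_j\phi|^2$ at the origin. Hence
$$|\langle\bar k_j,f\rangle-f(0)|\le C\big(3^{jd/2}v_j+|\phi(0)-p_j\phi(0)|\big)\le C\sum_{k\ge j}3^{kd/2}v_k .$$
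At $j=\hat\jmath$ this is at most $CUn^{-s/(2s+d)}$, where $U=\max\{1,\sqrt n\,v_{\hat\jmath}I(\hat\jmath<i)\}$.

For $v\ge1$, the event $U>v$ implies $Z_j<\lceil p\rceil$ for the largest $j<i$ with $\sqrt n\,v_j>v$. So $P(U>v)\le Ce^{-cv^2}$ and $EU^p\le C$.

Given $\hat\jmath=j$, the centered estimator has $p$th absolute moment at most $C(3^{jd}/n)^{p/2}$, by Rosenthal's inequality and $3^{jd}\le n$. For $i\le j<J$,
$$P(\hat\jmath>j)\le(nv_j^2)^{\lceil p\rceil}\le C3^{-(j-i)(2s+d)p}.$$
Summing over $j$ bounds the stochastic term by $C(3^{id}/n)^{p/2}\le Cn^{-ps/(2s+d)}$. □

**Proof of Proposition 1.** In both cases Assumption 1(i) is immediate. Assumption 1(iii) follows by considering one smooth compactly supported function $g$ with $T(g)\ne0$.

*Hölder classes.* Assumption 1(ii) is Taylor's formula. For Assumption 2(i), let $\pi_n'$ be the Taylor polynomial of $f_n$ at the origin, of degree $k=\lfloor s\rfloor$. By the Arzelà–Ascoli theorem, a subsequence of $f_n-\pi_n'$ converges locally, with its derivatives up to order $k$, to a function $f$ with $\rho_s(f)\le1$ and $|f(t)|\le C|t|^s$. Then $f-g$ is the limit of $\pi_n-\pi_n'$, and so it is a polynomial. The growth bound and $g\in L_2$ force its degree to be at most $s$. As $s$ is not an integer, the degree is at most $k$. Hence $\rho_s(g)=\rho_s(f)\le1$.

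*Sobolev classes.* Put $\|\phi\|_{-s}^2=\int|\xi|^{-2s-d}|\hat\phi(\xi)|^2d\xi$, so that $|\langle f,\phi\rangle|\le\rho_s(f)\|\phi\|_{-s}$. If $\phi$ is supported in $Q_0$ and orthogonal to $\mathcal P$, then $|\hat\phi(\xi)|\le C|\xi|^{\ell+1}\|\phi\|_2$. Thus $\|\phi\|_{-s}\le C\|\phi\|_2$ uniformly in $s\in S$, which gives Assumption 1(ii).

For Assumption 2(i), take $\phi=\Delta^{\ell+1}\chi$ with $\chi$ smooth and compactly supported. Then $\phi$ is orthogonal to $\mathcal P$, and
$$|\langle g,\phi\rangle|=\lim_n|\langle f_n,\phi\rangle|\le\lim_n\|\phi\|_{-s_n}=\|\phi\|_{-s}.$$
By continuity this extends to all Schwartz functions $\chi$. In particular it holds whenever $\hat\phi$ is smooth with compact support not containing the origin. Hence $\rho_s(g)\le1$.

It remains to check Assumption 2(ii) for both scales. Let $\|g\|_2\le1$ and $\rho_s(g)\le1$. Convolution with a smooth probability density of small support preserves these bounds and changes $T(g)$ arbitrarily little. The resulting function $\tilde g$ has bounded, square integrable derivatives of all orders. Therefore $s'\mapsto\rho_{s'}(\tilde g)$ is continuous at $s$; in the Hölder case this uses that $s$ is not an integer. Since
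$$\omega_{s',1}(1)\ge T(\tilde g)/\max\{1,\rho_{s'}(\tilde g)\},$$
lower semicontinuity follows. □

## References

[1] Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* **24** 246–262.

[2] Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

[3] Butucea, C. (2001). Exact adaptive pointwise estimation on Sobolev classes of densities. *ESAIM Probab. Stat.* **5** 1–31.

[4] Butucea, C., Guţă, M. and Nussbaum, M. (2018). Local asymptotic equivalence of pure states ensembles and quantum Gaussian white noise. *Ann. Statist.* **46** 3676–3706.

[5] Cai, T. T. and Low, M. G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.* **33** 2311–2343.

[6] Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

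[7] Efromovich, S. and Low, M. G. (1994). Adaptive estimates of linear functionals. *Probab. Theory Related Fields* **98** 261–275.

[8] Hayashi, M. (2002). Two quantum analogues of Fisher information from a large deviation viewpoint of quantum estimation. *J. Phys. A* **35** 7689–7727.

[9] Holevo, A. S. (2011). *Probabilistic and Statistical Aspects of Quantum Theory*, 2nd ed. Edizioni della Normale, Pisa.

[10] Kahn, J. and Guţă, M. (2009). Local asymptotic normality for finite dimensional quantum systems. *Comm. Math. Phys.* **289** 597–652.

[11] Kennedy, R. S. (1973). A near-optimum receiver for the binary coherent state quantum channel. *MIT Research Laboratory of Electronics Quarterly Progress Report* **108** 219–225.

[12] Klemelä, J. and Tsybakov, A. B. (2001). Sharp adaptive estimation of linear functionals. *Ann. Statist.* **29** 1567–1600.

[13] Kumagai, W. and Hayashi, M. (2013). Quantum hypothesis testing for Gaussian states: quantum analogues of $\chi^2$, $t$- and $F$-tests. *Comm. Math. Phys.* **318** 535–574.

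[14] Kura, N. and Ueda, M. (2020). Standard quantum limit and Heisenberg limit in function estimation. *Phys. Rev. Lett.* **124** 010507.

[15] Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

[16] Lepski, O. V. and Spokoiny, V. G. (1997). Optimal pointwise adaptive methods in nonparametric estimation. *Ann. Statist.* **25** 2512–2546.

[17] Ogawa, T. and Nagaoka, H. (2000). Strong converse and Stein's lemma in quantum hypothesis testing. *IEEE Trans. Inform. Theory* **46** 2428–2433.

[18] Spokoiny, V. G. (1998). Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice. *Ann. Statist.* **26** 1356–1378.

[19] Tsang, M. (2026). Unified theory of classical and quantum semiparametric efficiency. arXiv:2607.21524.

[20] Tsang, M., Nair, R. and Lu, X.-M. (2016). Quantum theory of superresolution for two incoherent optical point sources. *Phys. Rev. X* **6** 031033.

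[21] Tsybakov, A. B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.* **26** 2420–2469.

[22] Weedbrook, C., Pirandola, S., García-Patrón, R., Cerf, N. J., Ralph, T. C., Shapiro, J. H. and Lloyd, S. (2012). Gaussian quantum information. *Rev. Mod. Phys.* **84** 621–669.
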